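# Convex Energy Management on Radial Microgrid Networks Using Polylogarithmically Many Bits per Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much neighboring microgrids must communicate to find and track an optimal schedule. The network is a known tree with $M$ microgrids, diameter $D$ and maximum degree three. Each line carries a fixed number $k$ of variables, each microgrid has a private convex Lipschitz cost, and local computation is unrestricted. We give a deterministic protocol that finds an $\varepsilon$-optimal schedule while every line carries only $\log^{O(k)}(M/\varepsilon)$ bits in total. The standard guarantee for interior-point message passing is of order $\sqrt M$ per line. For $k\le3$, which includes the DistFlow model, we derive a randomized protocol that needs $\tilde O(M^\sigma D+\sqrt M)$ one-bit exchanges for every fixed $\sigma>0$. With one exchange per time slot and no forecast, its expected tracking regret is at most this quantity times the total variation of the costs, plus a start-up term and $\varepsilon$ per slot. A factor of order $D$ is unavoidable even with unlimited messages. The regret bound is therefore almost optimal whenever $D=\Omega(\sqrt M)$.

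**Index Terms**—Networked microgrids, radial networks, distributed optimization, communication complexity, nested decomposition, tracking regret.

## NOMENCLATURE

| Symbol | Description |
|---|---|
| $M$, $D$ | Number of microgrids, diameter of the network |
| $k$, $x_e$ | Number of variables per line, variables of line $e$ |
| $f_i$, $F$ | Cost of microgrid $i$, total cost |
| $T$, $V_T$, $R(T)$ | Number of slots, cost variation, tracking regret |
| $K_v$, $O_v$, $y_v$ | Body, outer polytope and position of cluster $v$ |
| $h$ | Number of levels in the cluster hierarchy |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm, local norm of Section III-A |

## I. INTRODUCTION

Microgrids on a common feeder are coupled by power flows and voltage limits, while their costs are private and change with renewable generation. Ma, Wang, Gupta and Chen [1] identify communication as a main obstacle to scheduling them in real time. They run one iteration of the alternating direction method of multipliers (ADMM) per slot, using only messages between neighbors, and bound its tracking regret. Two questions lie behind their work. How much must each line carry before the network has an accurate schedule? How well can the optimum be tracked with one short exchange per slot?

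We address both questions for known trees of maximum degree three, with a fixed number $k$ of variables per line and convex Lipschitz costs. No smoothness or strong convexity is assumed, and local computation is not charged. There are two contributions.

1. An $\varepsilon$-optimal schedule can be computed with $\log^{O(k)}(M/\varepsilon)$ bits on every line simultaneously (Theorem 3.2).
2. For $k\le3$ and any fixed $\sigma>0$, a randomized protocol needs only $\tilde O(M^\sigma D+\sqrt M)$ exchanges (Theorem 4.2). When $D=\Omega(\sqrt M)$, one bit per line and slot then attains the worst-case tracking regret of unlimited neighbor communication, up to a factor $\tilde O(M^\sigma)$, a start-up term and $\varepsilon$ per slot (Theorem 4.3).

The condition $D=\Omega(\sqrt M)$ is natural for feeders. If buses in the plane are at least $r$ apart and lines have length at most $Cr$, an area count gives $M\le(2CD+1)^2$.

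Earlier work leaves a polynomial gap. For two parties in fixed dimension, polylogarithmic communication is classical [2]. Applying such a protocol recursively to a tree multiplies the traffic at each of $\log M$ levels. ADMM is well suited to radial networks [3], but its general convex guarantee is polynomial in $1/\varepsilon$ [4]. Interior-point methods can be run by message passing on a tree [5]. With the standard iteration bound [6], this uses $\tilde O(\sqrt M)$ numbers per line and $\tilde O(D\sqrt M)$ exchanges.

The closest results are those of Dong, Jiang, Lee, Padmanabhan and Ye [7] and Ghadiri et al. [8]. They use $\tilde O(M)$ oracle calls, or $\tilde O(M)$ bits on a blackboard that everyone reads for free, and they allow arbitrary coupling. Broadcasting the blackboard over a tree, however, costs $\tilde O(M)$ bits on each line. To our knowledge, no polylogarithmic bound per line was known, even on a path.

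Several ingredients are borrowed. Cuts travel upward as in nested Benders decomposition [9], over a balanced hierarchy of the kind used in tree contraction [10]. A feasible point moves toward a point of an outer approximation, as in in–out separation [11] and in [7]. Our potential is the universal barrier [6], which [7] also uses. The new step is a way to nest these moves so that each level loses only a factor $1+O(1/\log M)$, with little synchronization between clusters.

Section II states the model. Section III presents the protocol and its communication bound. Section IV treats the number of exchanges and the tracking regret. Section V concludes, and the appendices prove the two lemmas.

## II. PROBLEM FORMULATION

The microgrids are the nodes of a rooted tree. Line $e$ has a variable $x_e\in[0,1]^k$, set by its upstream microgrid. Write $x_{\partial i}$ for the variables of the lines at microgrid $i$. The scheduling problem is

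$$
\text{minimize}\quad F(x)=\sum_{i=1}^M f_i(x_{\partial i}). \tag{1}
$$

**Assumption 1:** The tree has maximum degree three and is known to all microgrids. Each $f_i$ is convex, is 1-Lipschitz in the maximum norm, and is known only to microgrid $i$.

After subtracting its minimum, $f_i$ takes values in $[0,1]$. A schedule is *$\varepsilon$-optimal* if $F(x)\le\min F+\varepsilon$, where $0<\varepsilon<1/2$. In one *exchange*, every line carries at most one bit in each direction. Constants may depend on $k$. The notation $\tilde O$ hides powers of $\log(M/\varepsilon)$, with constants and exponents that may depend on $k$ and $\sigma$.

*Example 2.1:* In the model of [1] on a radial feeder, $x_e$ consists of the rescaled active flow, reactive flow and sending-end voltage, so $k=3$. A bus of higher degree can be split using lines of zero impedance. The linearized DistFlow equations and the operating limits confine $x_{\partial i}$ to a closed convex set $C_i$. Let $g_i$ be the least turbine and transaction cost for the given net injection, extended and scaled to be convex and 1-Lipschitz. Put

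$$
f_i=\frac{g_i+W\operatorname{dist}_\infty(\cdot,C_i)}{1+W},\qquad W=2M/\varepsilon .
$$

If the constraints are feasible, an $\varepsilon/(1+W)$-optimal schedule costs at most $\varepsilon$ more than the constrained optimum. Its total distance from the sets $C_i$ is at most $(M+\varepsilon)/W\le\varepsilon$. Hard convex constraints are thus covered to tolerance $\varepsilon$.

In the online problem, the microgrids set $x^t$ at the start of slot $t$. Each then learns its own cost $f_i^t$, which satisfies Assumption 1, and one exchange follows. The tracking regret and the cost variation, in the sense of [12], are

$$
R(T)=\sum_{t=1}^T\big(F^t(x^t)-\min F^t\big),\qquad
V_T=\sum_{t=2}^T\max_x|F^t(x)-F^{t-1}(x)| .
$$

In Example 2.1, the variation of the operating cost is at most the price-weighted total variation of the photovoltaic outputs.

## III. DISTRIBUTED ALGORITHM FOR ENERGY MANAGEMENT

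### A. Clusters and Local Geometry

A *cluster* is a connected set of microgrids. Its *boundary* is the set of lines leaving it. Starting from the whole tree, we split each cluster into two children by deleting one line, until only single microgrids remain.

If no node holds more than half of a given total weight, some line at the weighted centroid leaves at least one sixth of the weight on each side. For a cluster with 12 boundary lines, weight each node by its number of boundary lines. Both children then have at most 11. For all other clusters use unit weights. Every cluster now has at most 12 boundary lines, and at least every second split reduces the size by a factor $5/6$. The hierarchy therefore has $h=O(\log M)$ levels. One microgrid in each cluster acts on its behalf.

Let cluster $v$ contain $m_v$ microgrids, and let $G_v(x)$ be its least cost given the boundary variables $x$. Its *body* is

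$$
K_v=\{(x,c): x\text{ in the unit box},\ G_v(x)\le c\le3m_v\}.
$$

This convex set has dimension at most $\bar d=12k+1$. It contains the ball of radius $1/2$ about $o_v=(\tfrac12,\dots,\tfrac12,2m_v)$.

Let $a,b$ be the children of $v$. If vectors $y_a,y_b$ agree on the deleted line, form $y_a\oplus y_b$ by dropping that line, keeping the other boundary coordinates, and adding the cost coordinates. This operation is linear, and

$$
K_v=K_a\oplus K_b,\qquad o_v=o_a\oplus o_b. \tag{2}
$$

For a convex body $K\subset\mathbb R^d$ and an interior point $y$, define

$$
K^y=\{q:\langle q,u-y\rangle\le1\ \ \forall u\in K\},\qquad \phi_K(y)=\ln\operatorname{vol}K^y,
$$

$$
p(\Delta)=\max_{q\in K^y}\langle q,\Delta\rangle,\qquad \|\Delta\|=p(\Delta)+p(-\Delta).
$$

Here $1/p(\Delta)$ is the time to reach the boundary from $y$ at velocity $\Delta$, and $\|\Delta\|$ is the width of $K^y$ along $\Delta$. The convex function $\phi_K$ is the universal barrier [6].

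For another interior point $y'$, the map

$$
q\mapsto \frac{q}{1-\langle q,y'-y\rangle},\qquad\text{with Jacobian }\big(1-\langle q,y'-y\rangle\big)^{-(d+1)}, \tag{3}
$$

takes $K^y$ onto $K^{y'}$. Hence $\nabla\phi_K(y)$ is $d+1$ times the centroid of $K^y$. A centroid lies at least a fraction $1/(d+1)$ of the width from each supporting hyperplane, so

$$
|\langle\nabla\phi_K(y),\Delta\rangle|\le(d+1)\|\Delta\|,\qquad
\langle\nabla\phi_K(y),\Delta\rangle\le(d+1)p(\Delta)-\|\Delta\|. \tag{4}
$$

### B. The Protocol

For sufficiently large constants $C_1,C_2,C_3$, set

$$
L_0=8\ln(6M/\varepsilon),\qquad \delta=\tfrac14e^{-9L_0},\qquad L=\ln(1/\delta),\qquad \eta=\frac1{C_1hL^2},
$$

$$
N=C_2hL^2\eta^{-\bar d},\qquad \rho=\frac{\eta}{10hN},\qquad U=(C_3M/\delta)^{h+1}.
$$

Let $\tau$ be the largest power of two not exceeding $\rho\delta/U$. All transmitted numbers are multiples of $\tau$. In this section, time is a virtual parameter unrelated to slots.

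Cluster $v$ keeps a *position* $y_v$, initially $o_v$. It also keeps an *outer polytope* $O_v\supseteq K_v$, initially the unit box times $[0,3m_v]$. Its parent knows both.

The parent sends a *velocity* $\Delta$, followed by one or more commands to run for a stated time at that velocity. The cluster either completes a command, or stops early and returns the time used and a *cut*. A cut is a halfspace containing $K_v$, and it is added to $O_v$.

The cluster works in *phases*. A phase may span several run commands, and a new velocity ends it. When the cluster must run and has no open phase, it opens one. Using $O_v$ and the current $y_v$, it computes

$$
p=p(\Delta),\qquad s=\|\Delta\|+1,\qquad \alpha_j=p+j\eta s\quad(j=1,2,3).
$$

It then proceeds as follows.

1. **Test.** Let $Q_v=O_a\oplus O_b$, or $Q_v=K_v$ for a single microgrid. If $y_v+\Delta/\alpha_2\notin Q_v$, stop and return a cut that excludes $y_v+\Delta/\alpha_1$.

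2. **Split.** Send the children velocities with $\Delta_a\oplus\Delta_b=\Delta$ and $y_c+\Delta_c/\alpha_3\in O_c$ for $c=a,b$. Order $a$ and all its descendants to save their positions for this phase of $v$.

3. **Advance.** The phase *expires* at elapsed time $\eta/s$, rounded down to the grid. Its *checkpoints* are $t_0=0$ and $t_{j+1}=t_j+\max(\tau,\rho t_j)$, also rounded down. Advance in stages, each aimed at the earliest of the next checkpoint, the expiry and the end of the current command. In a stage, first run $a$, which reaches some elapsed time $t''$. Then run $b$ toward $t''$, and let $t'\le t''$ be the time it reaches. Move $y_v$ up to elapsed time $t'$. A cut from either child ends the phase.

4. **Correct.** If $t'<t''$, order $a$ and all its descendants to replace their positions by
$$
y^{\rm saved}+(t'/t'')\,(y-y^{\rm saved}).
$$

A single microgrid that passes the test skips Steps 2 and 4, and moves as commanded until its phase ends. After every stage, $y_v=y_a\oplus y_b$.

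The margins $\eta s$ force every cut to be substantially new. The correction lets $a$ run ahead of $b$ and still keep almost all of its progress.

For the whole network, $K_{\rm root}=[\min F,3M]$ and $O_{\rm root}=[\ell,3M]$ for a lower bound $\ell$. While $y_{\rm root}-\ell>\varepsilon$, the root is given a velocity $-2^j$ and a command to run for one time unit, where

$$
(y_{\rm root}-\ell)/4<2^j\le(y_{\rm root}-\ell)/2 .
$$

*Finite precision.* Suppose that every $K_v$ contains the ball of radius $\delta$ about $y_v$.

In Step 1, take a halfspace that contains $Q_v$ and misses $y_v+\Delta/\alpha_2$. It misses the point $y_v+\Delta/\alpha_1\in O_v$ by at least $\delta(\alpha_2/\alpha_1-1)\ge\delta\eta/2$. It can therefore be rounded to a valid cut that still excludes this point.

In Step 2, write $y_v+\Delta/\alpha_2=u_a\oplus u_b$ with $u_c\in O_c$, and put $\Delta_c=\alpha_2(u_c-y_c)$. Round the shared coordinates and the cost split, preserving $\Delta_a\oplus\Delta_b=\Delta$. The errors satisfy $|r_c|\le\eta\delta$, and

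$$
y_c+\frac{\Delta_c+r_c}{\alpha_3}=\frac{\alpha_2}{\alpha_3}u_c+\Big(1-\frac{\alpha_2}{\alpha_3}\Big)\Big(y_c+\frac{r_c}{\eta s}\Big)\in O_c .
$$

Finally, $s\le2|\Delta|/\delta+1$ and $|\Delta_c|=O(Ms)$. Thus $|\Delta|\le U$ and $s\le U$ at every level.

**Lemma 3.1:** Under Assumption 1, every $K_v$ contains the ball of radius $\delta$ about $y_v$ throughout the execution, and every cluster opens at most $N$ phases.

The proof is given in Appendix A.

**Theorem 3.2:** Suppose that Assumption 1 holds and $k$ is fixed. The protocol deterministically computes an $\varepsilon$-optimal schedule. Every line carries $\log^{O(k)}(M/\varepsilon)$ bits in total, and the protocol ends within $M\log^{O(k)}(M/\varepsilon)$ exchanges.

*Proof:* A phase has $J=O(\rho^{-1}\log(1/\tau))$ checkpoints. Every stage ends at a checkpoint, at the end of a phase, or at the end of a command. By Lemma 3.1, a child therefore receives at most $N(J+1)$ more run commands than its parent. The root receives at most $N$, so no cluster receives more than $hN(J+2)$. Each also receives at most $N$ velocities and $2hN$ orders to save or correct.

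Every message or reply has $O(hL)$ bits. Since $h=O(L)$, the traffic between a cluster and a child is $L^{O(k)}$ bits. This traffic stays inside the cluster, and each line lies inside at most $h$ clusters. The bound per line follows. If orders are forwarded depth first, only one message is in transit at a time. Summing over the lines then bounds the number of exchanges.

At termination, the positions $(x_{\partial i},c_i)$ of the single microgrids agree on every line. They satisfy $f_i(x_{\partial i})\le c_i$ and $\sum_ic_i=y_{\rm root}\le\min F+\varepsilon$. ∎

## IV. ONLINE ENERGY MANAGEMENT

### A. Number of Exchanges for Three Variables per Line

The protocol of Section III uses each line so rarely that many copies can run together. We exploit this to evaluate a subtree's cost at many points in parallel.

**Lemma 4.1:** Let $k=3$, and consider problem (1) under Assumption 1 on a rooted tree with $m\le M$ microgrids. Let $Z$ be a connected set containing the root. For each line $e$ leaving $Z$, let the subtree below $e$ have $m_e$ microgrids. An $\varepsilon$-optimal schedule can be found in $\tilde O(1)$ successive steps, each of one of two kinds:

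1. Solve one problem of the form (1) on $Z$.
2. For all $e$ in parallel, solve $\tilde O(\sqrt{m/m_e})$ independent problems of the form (1) below $e$, and report their values. Each is specified by $\tilde O(1)$ bits sent over $e$.

All these problems satisfy Assumption 1 and are solved to accuracy $(\varepsilon/M)^{O(1)}$.

The proof is given in Appendix B.

**Theorem 4.2:** Suppose that Assumption 1 holds and $k\le3$, and fix $\sigma>0$. A randomized protocol computes an $\varepsilon$-optimal schedule with probability at least $1-\varepsilon$ in $\tilde O(M^\sigma D+\sqrt M)$ exchanges.

*Proof:* Pad to $k=3$. In a tree with $m$ nodes, let $Z$ consist of the nodes whose subtrees have more than $mM^{-\sigma}$ nodes. Then $Z$ has at most $M^\sigma$ leaves, and hence $O(M^\sigma D)$ nodes. Apply Lemma 4.1, solving the problems on $Z$ by Theorem 3.2 and those below $Z$ recursively.

The recursion depth is at most $1+1/\sigma$. The factors $\sqrt{m/m_e}$ telescope along each branch, so $\tilde O(\sqrt M)$ problems are active on any subtree at once. Run all problems at the same recursion depth in lockstep. This gives $\tilde O(1)$ steps in all. Sending specifications and summing values takes $\tilde O(D+\sqrt M)$ exchanges per step, by pipelining.

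It remains to run at most $Q=\tilde O(\sqrt M)$ copies of the protocol of Section III on a set $Z$. Each copy is a sequence of $\tilde O(M^\sigma D)$ message hops and uses each line $\tilde O(1)$ times. Following [13], start each copy after an independent delay that is uniform on $\{1,\dots,Q\}$. At any hop time, the load on a line is a sum of independent Bernoulli variables with total mean $\tilde O(1)$. By Chernoff and union bounds, all loads in all steps are $\tilde O(1)$ with probability at least $1-\varepsilon$. Each hop time then takes $\tilde O(1)$ exchanges, and all copies finish in $\tilde O(M^\sigma D+Q)$ exchanges. ∎

### B. Tracking Regret

Let $R(1)$ denote the suboptimality of the initial schedule.

**Theorem 4.3:** Suppose that Assumption 1 holds in every slot.

1. With one one-bit exchange per slot and no forecast, there is a protocol such that, for every cost sequence and every $T$,
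$$
\mathbb E\,R(T)\le\Lambda\big(R(1)+4V_T\big)+\varepsilon T .
$$
For any fixed $k$, a deterministic protocol achieves $\Lambda=\tilde O(M)$. For $k\le3$ and fixed $\sigma>0$, a randomized protocol achieves $\Lambda=\tilde O(M^\sigma D+\sqrt M)$.

2. On every such tree with $D\ge2$, and for every $V\in\big(0,\tfrac{T}{2(D-1)}\big]$, there is a random cost sequence with $V_T\le V$ on which every protocol has $\mathbb E\,R(T)\ge(D-1)V/2$. This holds even if the one exchange per slot carries messages of unlimited length.

*Proof:* 1) Let $\Lambda$ be the number of exchanges in Theorem 3.2 or 4.2, applied with parameter $\varepsilon/(2M)$. Divide time into blocks of $\Lambda$ slots. During each block, solve (1) for the costs of its first slot, and use the result throughout the next block. Keep the initial schedule during the first block.

No schedule is more than $M$ above the optimum, so each computed schedule has expected suboptimality at most $\varepsilon$. When the costs change, its suboptimality grows by at most twice the variation. Each term of $V_T$ affects at most $2\Lambda$ slots, which gives the bound.

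2) Take a path with nodes $0,\dots,D$, and let $z_1,\dots,z_D$ be the first coordinates of its lines. Give node $0$ the cost $\beta|z_1-w_t|/2$, where $\beta=2(D-1)V/T\le1$. Give each interior node $j$ the cost $\beta|z_j-z_{j+1}|/2$, and all other nodes zero cost. Let $w_t$ be a fair bit that is redrawn every $D-1$ slots.

Then $V_T\le V$, $\min F^t=0$ and $F^t(x)\ge\beta|z_D-w_t|/2$. Both ends of the last line are at least $D-1$ hops from node $0$, so $z_D^t$ is independent of $w_t$. Hence $\mathbb E\,R(T)\ge\beta T/4=(D-1)V/2$. ∎

The factor multiplying $V_T$ is thus optimal up to $\tilde O(M^\sigma)$ when $k\le3$ and $D=\Omega(\sqrt M)$. On paths it is optimal up to polylogarithmic factors for every fixed $k$.

## V. CONCLUSION

On a known tree of maximum degree three with a fixed number of variables per line, convex Lipschitz scheduling needs only polylogarithmic traffic on each line. For DistFlow feeders of diameter $\Omega(\sqrt M)$, one bit per line and slot gives an almost optimal dependence of the tracking regret on the cost variation.

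These are complexity bounds with large logarithmic exponents, and we do not claim that the protocols outperform ADMM at practical sizes. Hard constraints are met to tolerance $\varepsilon$. We do not determine the optimal number of exchanges for shallow trees, or for general trees with $k\ge4$.

## APPENDIX A
## PROOF OF LEMMA 3.1

Consider an initial part of the execution in which both assertions hold. We show that they then hold with radius $2\delta$ and with $N/2$ phases. Positions move continuously except at corrections, and by Step 1 a correction preserves a fraction $1-\rho$ of the radius. Neither assertion can therefore fail for a first time.

In this initial part, every value of $\phi_{K_v}$ or $\phi_{O_v}$ at a position of $v$ has magnitude $O(L)$.

**Step 1: Corrections.** The *Funk distance* $\mathcal F_K(y,y')$ is the least $r\ge0$ with $y'\in e^{-r}y+(1-e^{-r})K$. Equivalently, the slack at $y'$ of every halfspace containing $K$ is at least $e^{-r}$ times its slack at $y$. It has the following properties.

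- It obeys the triangle inequality. Along a straight move it is at most $\int p\,dt$, with $p$ taken relative to $K$.
- If $\mathcal F_K(y,y')\le r$ and $O\supseteq K$, then $O^{y'}\subseteq e^rO^y$. Hence $\phi_O(y')\le\phi_O(y)+dr$.
- By (2), $\mathcal F_{K_v}(y_a\oplus y_b,\,y_a'\oplus y_b')\le\max_c\mathcal F_{K_c}(y_c,y_c')$.

Suppose a cluster has run for time $t$ since receiving its velocity. Then it and all its descendants have been displaced by at most $tU$. This follows by induction on the height, because a correction scales displacement and elapsed time by the same factor.

In a correction, either $t''-t'\le\rho t''$ or $t''-t'\le\tau$. In the first case, each affected position $y_u$ moves at most a fraction $\rho$ of the way to its saved value. In the second case, it moves by at most $\tau U\le\rho\delta$. In both cases the new position lies in $(1-\rho)y_u+\rho K_u$, at Funk distance at most $2\rho$. A cluster undergoes at most $hN$ corrections, so their Funk distances sum to at most $\eta$.

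**Step 2: From a cluster to its children.** The *history* of $v$ is its sequence of moves, corrections and cuts. A *window* is a contiguous part of it. Let $p(t)$ and $s(t)$ be the values of $p(\Delta)$ and $\|\Delta\|+1$ for the current $O_v$, $y_v$ and $\Delta$. For a window $W$, put

$$
A_v(W)=\int_W(p(t)+1)\,dt,\qquad S_v(W)=\int_Ws(t)\,dt,\qquad B_v=A_v+14\eta S_v .
$$

Write $\mathcal F_v(W)$ for the Funk distance in $K_v$ between the endpoints of $W$.

Consider a phase with initial values $p,s$. At elapsed time $t\le\eta/s$ we have $p(t)\ge p$ and $s(t)\ge s/(1+\eta)$. The split step ensures that the corresponding value for a child $c$ satisfies

$$
p_c(t)\le\frac{\alpha_3}{1-t\alpha_3}\le p+11\eta s\le p(t)+14\eta s(t).
$$

For a single microgrid, the test gives the same bound for $p$ taken relative to $K_v$.

A child may also run during time that $v$ does not complete, either before a correction or in a stage still in progress. This extra time is at most $\rho/s$ per phase, and $p_c+1\le2s$ during it. Its total contribution to $A_c$ is at most $2\rho N\le\eta$. If $W_c$ is the child's window corresponding to $W$, we obtain

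$$
A_c(W_c)\le B_v(W)+\eta . \tag{5}
$$

The same holds for the two entire histories. For a single microgrid, Step 1 gives $\mathcal F_v(W)\le B_v(W)+\eta$.

**Step 3: Movement and cuts.** Fix $v$, write $K=K_v$, and let $d$ be its dimension. Assume for now that

$$
\mathcal F_v(W')\le\ln2\quad\text{for every window with }B_v(W')\le1/10 . \tag{6}
$$

The *gain* of a cut is the increase it causes in $\phi_{O_v}(y_v)$. Let $\Gamma_v(W)$ be the total gain in $W$. We claim that

$$
\Gamma_v(W)+S_v(W)=O\big(L\,(B_v(W)+L)\big). \tag{7}
$$

Put $R_0=2^{d+2}d$ and divide $W$ into *epochs*. An epoch starting at position $y_0$ ends as soon as one of the following occurs:

- (i) $B_v$ has grown by $1/10$.
- (ii) The position $y$ satisfies $1-\langle q,y-y_0\rangle\ge R_0$ for some $q\in K^{y_0}$.

By (6), throughout an epoch and at its end, $K^y\subseteq2K^{y_0}$ and $1-\langle q,y-y_0\rangle\ge1/2$ on $K^{y_0}$. In particular, an epoch raises $\phi_K$ by at most $d\ln2$.

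At the end of an epoch of type (ii), consider $g(q)=\langle q,y_0-y\rangle$ on $2K^{y_0}$. Its minimum is at least $-1$ and its maximum is at least $2R_0-2$. Contract $2K^{y_0}$ toward the maximizer by the ratio $1-2/(2R_0-1)$. The resulting copy lies in $\{g\ge1\}$, whereas $g\le1$ on $K^y$ because $y_0\in K$. Therefore

$$
\operatorname{vol}K^y\le\frac{2d}{2R_0-1}\,2^d\operatorname{vol}K^{y_0}\le\tfrac12\operatorname{vol}K^{y_0}.
$$

Such an epoch lowers $\phi_K$ by at least $\ln2$. There are at most $10B_v(W)$ epochs of type (i), and $\phi_K$ has range $O(L)$. So there are $O(B_v(W)+L)$ epochs in all.

Within an epoch, the Jacobian (3) from $y_0$ to $y$ lies between $R_0^{-(d+1)}$ and $2^{d+1}$ on $K^{y_0}$, which contains $O_v^{y_0}$. The relative volume that a cut adds to $O_v^y$ is thus at most $C=(2R_0)^{d+1}$ times the relative volume it adds to $O_v^{y_0}$. Since $\ln(1+Cr)\le C\ln(1+r)$, its gain is at most $C$ times the increase in $\phi_{O_v}(y_0)$. These increases telescope to $O(L)$ per epoch. This proves the bound on $\Gamma_v(W)$.

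Now follow $\phi_{O_v}(y_v)$ through $W$. Moves obey (4), corrections add at most $d\eta$ in total, and cuts add $\Gamma_v(W)$. Hence

$$
S_v(W)\le(d+1)A_v(W)+d\eta+\Gamma_v(W)+O(L),
$$

and (7) follows.

**Step 4: Induction over the hierarchy.** Let $v$ have height $j\le h$, where single microgrids have height 1. We prove for all windows that

$$
B_v(W)+\eta\le\Big(1+\frac1h\Big)A_v(W)+\frac1{20h}, \tag{8}
$$

$$
\mathcal F_v(W)\le\Big(1+\frac1h\Big)^{j}\Big(A_v(W)+\frac j{20h}\Big). \tag{9}
$$

Steps 1 and 2, together with (9) for the children when $j>1$, give

$$
\mathcal F_v(W)\le\Big(1+\frac1h\Big)^{j-1}\Big(B_v(W)+\eta+\frac{j-1}{20h}\Big). \tag{10}
$$

If $B_v(W)\le1/10$, the right side is at most $e/4<\ln2$. So (6) holds, and hence (7). For $C_1$ large, (7) yields

$$
B_v(W)\le A_v(W)+\frac{B_v(W)+1}{100h}.
$$

This implies (8). Substituting (8) into (10) gives (9).

**Step 5: Totals.** At the root, $p(t)\le1$, and $\ln(y_{\rm root}-\ell)$ decreases at rate at least $1/4$ during moves. The total time is thus at most $4\ln(6M/\varepsilon)$, and $A_{\rm root}\le L_0$.

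Applying (5) and (8) down the hierarchy gives $A_v\le3L_0$ for every cluster. By (9), $\mathcal F_{K_v}(o_v,y_v)\le9L_0$. So $K_v$ contains the ball of radius $\tfrac12e^{-9L_0}=2\delta$ about $y_v$. By (7) and (8), the totals $\Gamma_v$ and $S_v$ are $O(L^2)$.

A cut adds to $O_v^{y_v}$ a point $q$ with $\langle q,\Delta\rangle>p+\eta\|\Delta\|$. On the old set, $\langle\cdot,\Delta\rangle$ ranges over $[p-\|\Delta\|,\,p]$. Contracting the old set toward $q$ by the ratio $\eta/(1+\eta)$ gives a disjoint copy inside the new set. Each gain is therefore at least $\ln(1+(\eta/2)^d)$, and $v$ returns $O(L^2\eta^{-\bar d})$ cuts.

A phase that expires contributes at least $\eta/4$ to $S_v$, so $O(L^2/\eta)$ phases expire. Every phase of $v$ is opened after a new velocity, an expiry, or a cut from a child. Thus $v$ opens at most $O(L^2\eta^{-\bar d})$ more phases than its parent. The root receives $O(L)$ velocities, plus one for each of its cuts. Summing over the levels, every cluster opens $O(hL^2\eta^{-\bar d})$ phases. The implied constant does not depend on $C_2$, so this is at most $N/2$ for $C_2$ large. ∎

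## APPENDIX B
## PROOF OF LEMMA 4.1

In this appendix, "polynomial" means polynomial in $M/\varepsilon$. Let $G_e(x_e)\in[0,m_e]$ be the least cost of the subtree below $e$. It is convex and 1-Lipschitz. Let $E_e\subset\mathbb R^4$ be its epigraph over the unit box, and call the cost direction $\mathbf u=(0,0,0,1)$ *vertical*. Put $w_e=m_e/m$, so that $\sum_ew_e\le1$.

A point $z$ consists of the line variables inside $Z$ and a pair $z_e=(x_e,c_e)$ for each $e$. Let

$$
H(z)=\sum_{i\in Z}f_i(x_{\partial i})+\sum_ec_e .
$$

Its minimum subject to $z_e\in E_e$ is $F^*=\min F$, attained at some $z^*$.

**Step 1: The problem on $Z$.** The upstream microgrid of $e$ keeps an inner model $I_e\subseteq E_e$. Initially $I_e=[0,1]^3\times[m_e,30m]$. The model only grows, and stays within $\{c_e\le30m\}$. For $\varepsilon/60\le\mu\le m$, we minimize

$$
H(z)+\mu\sum_ew_e\phi_{I_e}(z_e). \tag{11}
$$

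Each microgrid in $Z$ minimizes exactly over its own variables $z_e$. What remains is convex and 1-Lipschitz in its other lines, so (11) is a problem of the form (1) on $Z$. Let $z$ be the computed solution. Local norms below refer to $I_e$ and $z_e$.

Compare $z_e$ with the points of the initial box, using exact local optimality and (4). This shows that the local norm is at most a polynomial times the Euclidean norm. By (3), the second derivatives of $\phi_{I_e}$ are then polynomially bounded within an inverse polynomial distance of $z_e$.

Let $u$ be any point with $u_e\in I_e$ for all $e$. Evaluate (11) an inverse polynomial step from $z$ toward $u$. For a sufficiently small inverse polynomial accuracy, this gives

$$
H(u)-H(z)+\mu\sum_ew_e\langle\nabla\phi_{I_e}(z_e),u_e-z_e\rangle\ge-\mu .
$$

Since $p(u_e-z_e)\le1$, inequality (4) yields

$$
H(z)+\mu\sum_ew_e\|u_e-z_e\|\le H(u)+6\mu . \tag{12}
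$$

Optimality in $c_e$ gives $\langle\nabla\phi_{I_e}(z_e),\mathbf u\rangle=-1/(\mu w_e)$. If $H(z)\le15m$, then $p(\mathbf u)\le1/(15m)$, and (4) implies

$$
\frac1{5\mu w_e}\le\|\mathbf u\|\le\frac2{\mu w_e}. \tag{13}
$$

**Step 2: Enlarging a model.** Fix $e$, a radius $n\ge2$ of polynomial size, and $\gamma=10^{-3}$. We find a set $Y\subset E_e$ of $O(\sqrt n\log^2n)$ points with the following property. For every $y\in E_e$ with $\|y-z_e\|\le n$, there is an upward vertical vector $v$ such that

$$
\tfrac34y+\tfrac14z_e+v\in\operatorname{conv}(I_e\cup Y),\qquad\|v\|\le2\gamma\big(\|y-z_e\|+1\big). \tag{14}
$$

By John's theorem, choose coordinates $\xi$ centered at $z_e$ with $|\xi|\le\|\xi\|\le2|\xi|$. Rotate them so that the fourth axis points vertically upward. Euclidean lengths in this step refer to these coordinates. The ball $|\xi|\le1/2$ lies in $I_e$.

Let $\mathcal G$ consist of $0$ and the numbers $\pm\gamma(1+\gamma)^j$, $j\ge0$, of magnitude at most $2n$. For each pair $(g_1,g_4)\in\mathcal G^2$, consider the planar slice

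$$
\Sigma=\{\xi\in E_e:\ \xi_1=g_1,\ \xi_4=g_4,\ |(\xi_2,\xi_3)|\le n\}.
$$

We approximate it by the nearest-point construction of Dudley [14] and Bronshtein and Ivanov [15]. On the circle of radius $2n$ in its plane, choose $O(\sqrt n)$ points $a$ at spacing at most $\sqrt{\gamma n}$. If $\Sigma$ is nonempty, we find for each $a$ a point $q_a$ of the plane with

$$
|a-q_a|^2\le\operatorname{dist}(a,\Sigma)^2+\gamma/2 ,
$$

and put into $Y$ a point of $E_e$ within $\gamma/4$ of $q_a$.

To do so, let $\bar G(x)=\min_{x'\in[0,1]^3}\{G_e(x')+\|x-x'\|_\infty\}$. Evaluating $\bar G$ at a rounded point is a problem of the form (1) below $e$, in which the top microgrid minimizes over $x'$. The convex function

$$
\psi(x,c)=\operatorname{dist}_\infty(x,[0,1]^3)+\max(0,\bar G(x)-c)
$$

vanishes exactly on $E_e$. Let $q_a$ minimize $|a-\xi|^2+W\psi$ over the disc of radius $n$ in the plane, to accuracy $\gamma/2$, where $W$ is a large polynomial. This two-dimensional convex problem needs $\tilde O(1)$ successive evaluations at inverse polynomial accuracy [16].

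Next clip $x$ to the box, and raise $c$ if necessary to a computed upper bound on $G_e(x)$. The result always lies in $E_e$. If $\Sigma$ is nonempty, then $\psi(q_a)\le10n^2/W$, so the result is within $\gamma/4$ of $q_a$. All slices and all points $a$ are treated in parallel.

Let $\nu$ be a unit vector parallel to the plane, and let $b$ maximize $\langle\nu,\cdot\rangle$ over $\Sigma$. Some chosen point has the form $a=b+t\nu+r$ with $t\ge n$ and $|r|^2\le\gamma n$. Expanding $|a-q_a|^2\le|a-b|^2+\gamma/2$ gives

$$
2t\langle\nu,b-q_a\rangle\le2|r||b-q_a|-|b-q_a|^2+\gamma/2\le\gamma n+\gamma/2 .
$$

So $\Sigma$ lies within $3\gamma/4$ of the convex hull of the $q_a$, and within $\gamma$ of $\operatorname{conv}Y$.

Now take $y$ as in (14). If $|y_1|\ge\gamma$, scale $y$ by some $\theta\in[7/8,1]$ so that its first coordinate is in $\mathcal G$. Otherwise scale it by $\theta=7/8$ and set that coordinate to zero. The result lies in $E_e$ in both cases, because $E_e$ contains the ball $|\xi|\le1/2$. Add an upward vertical vector $v_0$ with $|v_0|\le\gamma(|y|+1)$ to bring the fourth coordinate into $\mathcal G$. The point is now in a slice, so

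$$
\theta y+v_0=q+r,\qquad q\in\operatorname{conv}Y,\quad|r|\le2\gamma .
$$

Multiply by $\kappa=3/(4\theta)\le6/7$. Since $|\kappa r|\le(1-\kappa)/2$, the point $\tfrac34y+\kappa v_0$ lies in $\kappa\operatorname{conv}Y+(1-\kappa)I_e$. This proves (14).

**Step 3: Iteration.** We halve $\mu$ repeatedly while maintaining

$$
H(z)\le F^*+14\mu,\qquad\sum_ew_e\|z_e^*-z_e\|\le33 . \tag{15}
$$

The first inequality implies $H(z)\le15m$, and hence (13).

Start with $\mu=m$. Raising each $z_e^*$ to height $m_e$ increases $H$ by at most $\mu$. Applying (12) to this raised point, and then (13), gives (15).

Suppose that (15) holds. Apply Step 2 with $n=33/w_e$, and replace $I_e$ by $\operatorname{conv}(I_e\cup Y)\cap\{c_e\le30m\}$. Put $\mu'=\mu/2$ and

$$
u=\tfrac34z^*+\tfrac14z+v,
$$

where each $v_e$ is given by (14) for $y=z_e^*$. By (13), the total height of the $v_e$ is at most $10\gamma\mu(33+1)\le\mu'$. Thus $H(u)\le F^*+8\mu'\le30m$, and each $u_e$ lies in the new model.

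Let $z'$ solve (11) for $\mu'$ and the new models. Apply (12) to $u$ and to $z$, and use $H(z')\ge F^*$. In the new local norms,

$$
H(z')\le F^*+14\mu',\qquad\sum_ew_e\|u_e-z_e'\|\le14,\qquad\sum_ew_e\|z_e-z_e'\|\le34 .
$$

By (13) at $z'$, also $\sum_ew_e\|v_e\|\le2$. Since $\tfrac34(z^*-z')=(u-z')-\tfrac14(z-z')-v$,

$$
\sum_ew_e\|z_e^*-z_e'\|\le\tfrac43\big(14+\tfrac{34}4+2\big)<33 .
$$

So (15) is preserved.

After $O(\log(M/\varepsilon))$ iterations, $14\mu\le\varepsilon/2$. Round each $x_e$, and solve each subtree once more with $x_e$ fixed. This gives an $\varepsilon$-optimal schedule. Each iteration used one problem on $Z$ and $\tilde O(1)$ successive batches of $\tilde O(w_e^{-1/2})$ problems below each $e$. ∎

## REFERENCES

[1] W.-J. Ma, J. Wang, V. Gupta, and C. Chen, "Distributed energy management for networked microgrids using online ADMM with regret," *IEEE Trans. Smart Grid*, 2018.

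[2] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[3] Q. Peng and S. H. Low, "Distributed optimal power flow algorithm for radial networks, I: Balanced single phase case," *IEEE Trans. Smart Grid*, 2018.

[4] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, 2012.

[5] S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, and I. Nielsen, "Distributed primal–dual interior-point methods for solving tree-structured coupled convex problems using message-passing," *Optim. Methods Softw.*, 2017.

[6] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Proc. NeurIPS*, 2022.

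[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024, arXiv:2403.19146.

[9] J. R. Birge, "Decomposition and partitioning methods for multistage stochastic linear programs," *Oper. Res.*, 1985.

[10] G. L. Miller and J. H. Reif, "Parallel tree contraction and its application," in *Proc. FOCS*, 1985.

[11] W. Ben-Ameur and J. Neto, "Acceleration of cutting-plane and column generation algorithms: Applications to network design," *Networks*, 2007.

[12] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps," *Combinatorica*, 1994.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

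[15] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, 1975.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
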